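# A Short Analysis of an Adaptive Algorithm for Selecting Profitable Keywords

Claude

*Autonomous unpublished manuscript*

**Abstract**

An advertiser with a daily budget must choose search keywords before knowing how often their ads will be clicked. Rusmevichientong and Williamson proposed an algorithm for this problem, with a guarantee that its average profit becomes near-optimal at a rate independent of the number of keywords. We give a short proof of this guarantee, for the same algorithm and under the same hypotheses, with slightly better constants. One maximal inequality for sample means replaces the Chernoff and Bernstein estimates of the original analysis. The proof also accounts for the dependence between impressions and clicks, which the original treats as independent.

## 1 Introduction

In search-based advertising, a company chooses keywords, pays for each click on its ads, and stops appearing when its daily budget runs out. If the clickthru probabilities were known, it could rank the keywords by profit per unit cost and take the longest *prefix* of this ranking that it can safely afford. In practice, the probabilities must be learned from the ads that are shown.

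The Adaptive Bidding algorithm of Rusmevichientong and Williamson [7] applies the prefix rule to empirical clickthru rates. Their main result, Theorem 2 of [7], bounds its average profit over any horizon. We reprove that theorem in full.

As in [7], we separate two sources of loss. High estimates make the prefix too short, and low estimates make it too long. We control both through the largest error that an estimate will *ever* make after its $n$th observation. This quantity does not depend on the algorithm's decisions, and Doob's inequality bounds it directly. What remains is to count the periods needed to collect the observations.

The only earlier proof of the theorem that we know is the one in [7]. From it we keep the classification of periods and the use of Chebyshev's inequality for the budget. The comparison of a prefix with the optimum is the fractional knapsack argument of Dantzig [1]. Muthukrishnan, Pál, and Svitkina [6] also analyze prefixes, but for known distributions. Our probabilistic tools are standard: drawing observations in advance [3, Section 4.6], Poissonization [5, Chapter 5], and viewing sample means as a reverse martingale [2, 4]. Shin, Ramdas, and Rinaldo [8] give a general study of sample means under adaptive sampling.

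Section 2 describes the model, and Section 3 treats a single period. Section 4 states the theorem and compares the two proofs. The appendices contain complete proofs and use no result of [7].

## 2 Problem Formulation and Notation

There are $N$ keywords, and we write $[\ell]=\{1,\dots,\ell\}$. Each period begins with a balance of $1$ and a choice of keywords. Then $S$ queries arrive in sequence, where $1<\mu=E[S]<\infty$. Each query is for keyword $i$ with probability $\lambda_i$, where $\sum_i\lambda_i\le1$.

If the queried keyword $i$ is selected and the balance is at least its cost $c_i>0$, its ad is displayed. Such an *impression* is clicked with probability $p_i$. A click removes $c_i$ from the balance and earns a random profit with mean $\pi_i\ge0$. The underlying query counts, queries, click decisions, and profits are mutually independent, with the same distributions in every period.

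Let $Z_A$ be the profit of a period in which the set $A$ is selected, and let $Z^*=\max_AE[Z_A]$, which we take to be positive. Let $L$ be the largest profit attainable in a period. Put

$$w_i=\mu c_i\lambda_i,\qquad C(\ell)=\sum_{i\le\ell}w_ip_i,\qquad \rho=\frac{E[\min\{S,\mu\}]}{\mu}.$$

The following is Assumption 1 of [7].

**Assumption 1**

*(a) $C(N)>1$. Let $I^*=\max\{\ell:C(\ell)\le1\}$.*

*(b) $\pi_1/c_1\ge\dots\ge\pi_{I^*}/c_{I^*}\ge\pi_j/c_j$ for all $j>I^*$.*

*(c) For some $k\ge1$ and $0\le\alpha<1$, we have $c_i\le1/k$ and $\mu\lambda_i\le k^\alpha$ for all $i\le I^*+1$.*

We abbreviate

$$a=k^{-(1+2\alpha)/3},\qquad b=k^{-(1-\alpha)/3},\qquad \xi=\rho(1-a).$$

Throughout, we impose Assumption 1 and the other hypothesis of [7, Theorem 2], namely $1/k+b^3+2b\le1$. The target index, written $\mathcal I_U$ in [7], is

$$I=\max\{\ell:C(\ell)\le1-1/k-b\}\le I^*.$$

The definitions give $a=1/(kb^2)$ and

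$$c_i\le\frac1k\le b^3\ \text{ and }\ w_i\le b^3\quad(i\le I+1),\qquad\quad 1-\frac1k-b<C(I+1)\le1. \tag{1}$$

Since $1<C(I^*+1)\le\mu/k$, and $\min\{S,x\}\ge(x/\mu)\min\{S,\mu\}$ for $0\le x\le\mu$, we also have

$$\mu>k,\qquad\quad E[\min\{S,x\}]\ge\rho x\quad(0\le x\le\mu). \tag{2}$$

## 3 A Static Setting: One Period with a Fixed Prefix

A prefix of length at most $I$ earns profit in proportion to its cost, and it gives each of its keywords a fair chance of being observed. The next lemma, proved in Appendix A, makes this precise.

**Lemma 1** *Suppose that $[\ell]$ is selected, where $\ell\le I$.*

*(a) $E[Z_{[\ell]}]\ \ge\ \xi\mu\sum_{i\le\ell}\pi_i\lambda_ip_i\ \ge\ \xi\,C(\ell)\,Z^*$.*

*(b) Each keyword $i\le\ell$ receives an impression with probability at least $q_i=\xi\mu\lambda_i/(1+\mu\lambda_i)$.*

## 4 Unknown Clickthru Probabilities

### 4.1 The Algorithm and Its Guarantee

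At the start of period $t$, let $y_i$ and $x_i$ be the total numbers of impressions and clicks that keyword $i$ has received. Set $\hat p_i=x_i/y_i$, or $\hat p_i=1$ if $y_i=0$. The estimated cost of $[\ell]$ is $\hat C_t(\ell)=\sum_{i\le\ell}w_i\hat p_i$.

> **Adaptive Bidding** [7]. Fix numbers $\gamma_t\in[0,1]$. In period $t$:
>
> 1. Let $\ell_t$ be the largest $\ell\le N$ with $\hat C_t(\ell)\le1-1/k-2b$.
> 2. With probability $1-\gamma_t$, set $g_t=\ell_t$; we call such a period *greedy*. Otherwise, draw $g_t$ uniformly from $[N]$.
> 3. Select $G_t=[g_t]$ and record the impressions and clicks.

Let $\lambda^*=\max_{i\le I}\lambda_i$. A zero denominator below makes the bound vacuous.

**Theorem 1** (Theorem 2 of [7]) *For every $T\ge1$ and $0<\epsilon<1$,*

$$\frac{\sum_{t=1}^TE[Z_{G_t}]}{TZ^*}\ \ge\ \rho\left(1-\frac1{k^{(1+2\alpha)/3}}-\frac3{k^{(1-\alpha)/3}}\right)-\frac{\sum_{t=1}^T\gamma_t}{T}-M(\epsilon,T),$$

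*where*

$$M(\epsilon,T)=\frac{\epsilon\rho I}{k^{1-\alpha}}+\frac{(128/\rho^2)\,L}{(\min_{i\le I}\pi_i\lambda_ip_i)\,kT}+\frac{12\,I\lambda^*\mu/(1-e^{-\lambda^*\mu})}{\epsilon^2kT}.$$

Appendix B proves this with $105/\rho$ in place of $128/\rho^2$ and $4$ in place of $12$.

### 4.2 Discussion of the Proof

**Comparison with the Original Analysis:** The proof in [7] uses eleven auxiliary results: its Lemmas 1 and 8–16, and its Theorem 4. To bound the estimation error, it follows the impression counts through time. This takes a variance computation, Bernstein's inequality, a Chernoff bound, and estimates of two geometric series. We replace all of that by one observation: at most $n$ periods can display a keyword that has fewer than $n$ impressions. Our proof consists of three lemmas and Doob's inequality.

**Dependence Between Impressions and Clicks:** To bound the probability that $\ell_t>I$, the proof of Lemma 12 in [7] treats a keyword's number of impressions as independent of its click outcomes. This already fails in the first period. Suppose that $S$ is Poisson, $\lambda_1>0$, and $0<p_1<1$. Keyword 1 can then receive more than $\lfloor1/c_1\rfloor$ impressions in that period, but not if the first $\lfloor1/c_1\rfloor$ are all clicked. We neither prove nor refute that lemma. Instead, we bound the expected *number* of greedy periods with $\ell_t>I$, which suffices for the theorem.

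**Expensive Keywords:** Assumption 1 does not bound the costs of keywords beyond $I^*+1$, so one click on such a keyword may use up the budget. Step 2 of Appendix B.2 and the levels in Step 3 handle this possibility. They can be omitted when $c_j\le1/k$ for every $j$.

# Appendix

## A Proof of Lemma 1

Let $r\le\lceil\mu\rceil$ and condition on $S\ge r$. The spending before query $r$ is at most what it would be without a budget. The latter is a sum of $r-1<\mu$ independent variables in $[0,1/k]$, each with mean $C(\ell)/\mu$. This sum has mean at most $1-1/k-b$ and variance at most $1/k$. By Chebyshev's inequality, it exceeds $1-1/k$ with probability at most $1/(kb^2)=a$.

Hence the number $V_i$ of impressions of keyword $i\le\ell$ among the first $\lceil\mu\rceil$ queries satisfies

$$E[V_i]\ \ge\ \lambda_i(1-a)\sum_{r=1}^{\lceil\mu\rceil}\mathcal P\{S\ge r\}\ \ge\ \xi\mu\lambda_i .$$

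An impression of $i$ earns $\pi_ip_i$ in expectation, which gives the first inequality in (a).

After the first impression of $i$, fewer than $\mu$ of these queries remain, and each is for $i$ with probability $\lambda_i$, independently of the past. Thus $E[V_i]\le(1+\mu\lambda_i)\,\mathcal P\{V_i\ge1\}$, which gives (b).

For the second inequality in (a), we may assume $\ell\ge1$. Let $P=\mu\sum_{i\le\ell}\pi_i\lambda_ip_i$ and $\kappa=\pi_\ell/c_\ell$. Let $z_i$ be the expected number of clicks on $i$ under an optimal set. Then $0\le z_i\le\mu\lambda_ip_i$ and $\sum_ic_iz_i\le1$. By Assumption 1(b), $\pi_i-\kappa c_i$ is nonnegative for $i\le\ell$ and nonpositive for $i>\ell$. Therefore

$$Z^*=\sum_i\pi_iz_i\ \le\ \kappa+\sum_i(\pi_i-\kappa c_i)z_i\ \le\ P+\kappa\,(1-C(\ell)).$$

Multiplying by $C(\ell)\le1$ and using $\kappa C(\ell)\le P$ gives $C(\ell)Z^*\le P$. ■

## B Proof of Theorem 1

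If $b>1/3$, the claimed lower bound is negative and there is nothing to prove. We therefore assume $b\le1/3$.

For each keyword $i$, draw an independent sequence of i.i.d. Bernoulli($p_i$) variables in advance, and let its $y$th entry decide whether the $y$th impression of $i$ is clicked. This does not change the law of the process, because the decision to read an entry is made before the entry is seen. Let $\bar X_i(y)$ be the average of the first $y$ entries, with $\bar X_i(0)=1$. Then $\hat p_i=\bar X_i(y_i)$ at all times.

Doob's inequality [2, Theorem 4.4.4] states that a square-integrable martingale $M_1,\dots,M_s$ satisfies $E[\max_rM_r^2]\le4E[M_s^2]$. Averages of i.i.d. variables form a martingale when the sample size runs backwards [2, Section 4.7]. By monotone convergence,

$$E\Big[\sup_{y\ge n}\,(\bar X_i(y)-p_i)^2\Big]\ \le\ \frac{4p_i(1-p_i)}{n}\qquad(n\ge1). \tag{3}$$

Call a greedy period $t\le T$ *safe* if $\ell_t\le I$, and an *overshoot* otherwise. We need one lemma for each kind. They are proved in Appendices B.1 and B.2.

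**Lemma 2** $\displaystyle E\sum_{t\text{ safe}}\big(\hat C_t(\ell_t)-C(\ell_t)\big)\ \le\ \epsilon TIb^3+\frac{2I(1+\lambda^*\mu)}{\xi\epsilon^2k}.$

**Lemma 3** *The expected number of overshoots is at most $7b^3T+105\mu I/(\rho k)$.*

**Proof of Theorem 1:** In a safe period, the maximality of $\ell_t$ and (1) give

$$\hat C_t(\ell_t)\ \ge\ 1-1/k-2b-w_{\ell_t+1}\ \ge\ 1-2b-2b^3,$$

and the last quantity lies in $(0,1)$. The expected number of safe periods is $T-\sum_t\gamma_t$ minus the expected number of overshoots. Apply Lemma 1(a) to the safe periods and discard the other periods, whose expected profits are nonnegative. Lemmas 2 and 3, with $\xi\le\rho\le1$, give

$$
\begin{aligned}
\frac{\sum_tE[Z_{G_t}]}{Z^*}\ &\ge\ \xi\,E\sum_{t\text{ safe}}C(\ell_t)\\
&\ge\ \xi(1-2b-9b^3)T-\sum_t\gamma_t-\epsilon\rho TIb^3-\frac{105\,\xi\mu I}{\rho k}-\frac{2I(1+\lambda^*\mu)}{\epsilon^2k}.
\end{aligned}
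$$

Divide by $T$ and use the following three bounds.

- Since $9b^3\le b$, we have $\xi(1-2b-9b^3)\ge\rho(1-a)(1-3b)\ge\rho(1-a-3b)$.
- By Lemma 1(a), $L\ge E[Z_{[I]}]\ge\xi\mu I\min_{i\le I}\pi_i\lambda_ip_i$.
- For $x=\lambda^*\mu$, we have $1+x\le2x/(1-e^{-x})$, because $1-e^{-x}\le\min\{1,x\}$.

This yields the theorem, with the constants $105/\rho$ and $4$. ■

### B.1 Proof of Lemma 2

Fix $i\le I$ with $\lambda_i>0$, and let $n=\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$. Keyword $i$ contributes $w_i(\hat p_i-p_i)$ in each safe period that selects it.

Consider first those periods that start with $y_i<n$. At most $n$ of them display keyword $i$. By Lemma 1(b), each does so with conditional probability at least $q_i$. Their expected number is thus at most $n/q_i$, and their expected contribution is at most

$$\frac{w_in}{q_i}=\frac{c_in(1+\mu\lambda_i)}{\xi}\ \le\ \frac{2(1+\lambda^*\mu)}{\xi\epsilon^2k}.$$

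In each of the remaining periods, $\hat p_i-p_i\le\sup_{y\ge n}|\bar X_i(y)-p_i|$. By (3), this supremum has mean at most $n^{-1/2}\le\epsilon$. These periods therefore contribute at most $\epsilon Tw_i\le\epsilon Tb^3$ in expectation. Summing over $i\le I$ proves the lemma. ■

### B.2 Proof of Lemma 3

An overshoot selects all of the first $I+1$ keywords, so it supplies data that can correct the error that caused it. We show that overshoots are unlikely once there is enough such data, and that few occur before then. Set

$$K=\frac{\mu(I+1)}{k},\qquad \tau=\frac{9K}{b^2},\qquad d=\lceil1/b\rceil,\qquad m=d^2 .$$

From $b\le1/3$, (1), and (2), we obtain

$$(I+1)b^3\ge C(I+1)>\tfrac{17}{27},\qquad I\ge17,\qquad Kb\ge1,\qquad d\le\tfrac4{3b},\qquad m\le b^{-3}\le k<\mu. \tag{4}$$

Call a query *open* if it arrives in a period with $g_t>I$, greedy or not, while the balance is at least $1/m$. Whether a query is open is determined before its keyword is seen. We may therefore read the keywords of the successive open queries from one more i.i.d. sequence drawn in advance.

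Let $\nu$ be an independent Poisson variable with mean $\tau$, and let $Y_j$ count keyword $j$ among the first $\nu$ entries of this sequence. By Poisson splitting, the $Y_j$ are independent Poisson variables with means $\theta_j=\lambda_j\tau$. They are also independent of the click sequences. A period is *early* if fewer than $\nu$ open queries precede it, and *late* otherwise.

**Step 1: Late overshoots.** Every open query for a keyword $i\le I+1$ produces an impression. So $y_i\ge Y_i$ in a late period, and

$$p_i-\hat p_i\ \le\ \Delta_i:=\sup_{y\ge Y_i}\,(p_i-\bar X_i(y))^+.$$

In an overshoot, $\hat C_t(I+1)\le1-1/k-2b<C(I+1)-b$. Hence there is no late overshoot unless $U=\sum_{i\le I+1}w_i\Delta_i$ exceeds $b$. The terms of $U$ are independent, and we omit those with $\lambda_i=0$.

By (3) and $\Delta_i\le p_i$,

$$(Y_i+1)\,E[\Delta_i^2\mid Y_i]\ \le\ 4p_i(1-p_i)+p_i^2\ \le\ 4p_i.$$

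Since $E[1/(Y_i+1)]=(1-e^{-\theta_i})/\theta_i\le1/\theta_i$, it follows that

$$\sum_{i\le I+1}E[(w_i\Delta_i)^2]\ \le\ \sum_{i\le I+1}\frac{4w_i^2p_i}{\lambda_i\tau}\ \le\ \frac{4\mu}{k\tau}\,C(I+1)\ \le\ \frac{4b^2}{9(I+1)}.$$

This bounds the variance of $U$, and by Cauchy–Schwarz it also gives $E[U]\le2b/3$. Chebyshev's inequality and (4) give $\mathcal P\{U>b\}\le4/(I+1)\le7b^3$. The expected number of late overshoots is thus at most $7b^3T$.

**Step 2: Spending on expensive keywords.** Call keyword $j$ *expensive* if $1/m<c_j\le1$. Keywords with $c_j>1$ are never displayed and play no role.

*Claim. Fix a set $A$ of expensive keywords. The expected total spending on $A$, over all early overshoots with $A\subseteq G_t$, is at most $H=27Kb$.*

An expensive keyword $j$ is displayed only at open queries, so $y_j\le Y_j$ at the start of an early period. Recall that $x_j=y_j\hat p_j$, and that $\hat p_j=1$ when $y_j=0$. At such a time, therefore,

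$$x_j-e\theta_j\hat p_j\ \le\ f_j:=\begin{cases}-e\theta_j,&Y_j=0,\\ (Y_j-e\theta_j)^+,&Y_j\ge1.\end{cases}$$

Since $E[e^{Y_j}]=e^{(e-1)\theta_j}$,

$$E[e^{f_j}]\ \le\ E[e^{Y_j-e\theta_j}]+\mathcal P\{Y_j\ge1\}\ =\ e^{-\theta_j}+(1-e^{-\theta_j})\ =\ 1.$$

As $c_j\le1$, Jensen's inequality gives $E[e^{c_jf_j}]\le1$. By independence, $F=\sum_{j\in A}c_jf_j$ satisfies $E[F^+]\le E[e^F]\le1$.

Let $t$ be the last early overshoot with $A\subseteq G_t$, if there is one. The spending on $A$ before period $t$ is

$$\sum_{j\in A}c_jx_j\ \le\ \frac{e\tau}{\mu}\,\hat C_t(\ell_t)+F\ \le\ \frac{e\tau}\mu+F^+,$$

and period $t$ adds at most $1$. By (4), the expected total is at most $e\tau/\mu+2\le9eKb+2\le H$. This proves the claim.

**Step 3: Early overshoots.** Let $R(\ell)$ be the sum of $c_j\lambda_jp_j$ over the expensive keywords $j\le\ell$. Give an overshoot $t$ the *level* $h=\min\{d,\lfloor mR(\ell_t)\rfloor\}$. Let $A_h$ be the set of expensive keywords in the shortest prefix with $R\ge h/m$. The sets $A_h$ are deterministic, $A_0$ is empty, and $A_h\subseteq G_t$ in every overshoot of level $h$.

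For an early overshoot $t$ of level $h$, let $D_t$ be its spending on $A_h$. Let $v_t$ be the number of open queries among its first $m$ queries. Write $E_t$ for expectation given $\nu$ and the history through the choice of $G_t$. We show that

$$\rho\ \le\ \begin{cases}E_t[\,3v_t/m+D_t\,],&h<d,\\ d\,E_t[D_t],&h=d.\end{cases} \tag{5}$$

Suppose $h=d$. By (2), a first query arrives with probability at least $\rho$, and it finds the full budget. So $E_t[D_t]\ge\rho d/m=\rho/d$.

Suppose $h<d$, and let $W$ be the spending on expensive keywords at the $v_t$ counted queries. We have

$$\min\{S,m\}/m\ \le\ 2v_t/m+W. \tag{6}$$

This is clear if $v_t=\min\{S,m\}$. Otherwise $v_t\ge1$, and the first $v_t$ queries spent more than $1-1/m$. At most $v_t/m$ of that went to inexpensive keywords, so $W>1-2v_t/m$, which gives (6).

The expensive keywords in $G_t\setminus A_h$ cost at most $R(\ell_t)-h/m<1/m$ per query in conditional expectation. Thus $E_t[W]\le E_t[D_t+v_t/m]$. Taking expectations in (6) and using (2) completes the proof of (5).

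Now sum (5) over the early overshoots and take expectations. Fewer than $\nu$ open queries precede the last early overshoot, so the $v_t$ total at most $\nu+m$. By Step 2, the $D_t$ at each level $1,\dots,d$ total at most $H$ in expectation, and $D_t=0$ at level $0$. Using $H\ge3$ and (4), we obtain

$$\rho\,E[\text{number of early overshoots}]\ \le\ \frac{3\tau}m+3+(d-1)H+dH\ \le\ 27K+2dH\ \le\ 99K.$$

Since $I\ge17$, we have $99K\le105\mu I/k$. Adding the bound from Step 1 proves the lemma. ■
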